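# Feedback capacity region of cognitive multi-antenna multiple access channels in white noise under a received-power constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station shared by primary and secondary users limits the power that it receives from the secondary users. Existing weighted sum-rate algorithms for this setting assume independent inputs. This article asks what the same limit permits when the base station feeds its output back. The capacity region is determined for any number of users and antennas and at every power level. The assumptions are that feedback is noiseless, that average received power is the only constraint, and that the noise is spatially white or the power is measured after whitening. The main findings are: (i) the region depends on the channels only through the ranks of groups of users; (ii) the sum capacity equals that of full cooperation; and (iii) each maximum weighted sum-rate is given by one QR decomposition and one conventional weighted water-filling. For single-antenna users, the largest possible feedback gain factor equals the rank of the channel, and the region is unchanged by individual power limits above explicit thresholds. For colored noise with an unwhitened limit, only bounds are obtained.

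**Keywords:** Channel capacity, Multiple access channel (MAC), Cognitive radio (CR), Feedback, Weighted sum-rate, Water-filling

## 1 Introduction

In a cognitive radio (CR) network with concurrent access, secondary users (SUs) may transmit while their interference to the primary users (PUs) stays below a threshold. He, Zhao and Lu [1], following [2], maximize the weighted sum-rate of the SUs in such a network. In their model one multi-antenna base station (BS) serves both kinds of users, so the interference is measured at the very receiver that decodes the SUs. Their constraint (4) bounds the total received power. Independence of the inputs reduces it to their constraint (5), a weighted sum of transmit powers, and the resulting problem is solved iteratively.

With feedback, the inputs can be correlated and the two constraints differ. The SUs might cancel one another in the directions where their channels overlap, and spend the interference budget in directions that each of them reaches only weakly. How much of this is possible when no user knows another's message?

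Under transmit-power constraints, Ozarow [3] found the feedback capacity region of the two-user Gaussian MAC. Jafar and Goldsmith [4] extended it to two single-antenna users and a multi-antenna receiver, and gave high-SNR results for more users. For many users, the symmetric scalar sum capacity is known [5,6], and linear schemes have been studied in [7,8]. Under a received-power constraint, the closest work is by Gastpar [9], who showed that feedback and cooperation bring no gain in the scalar MAC.

In this article, the question is answered for the vector channel with white noise and no other power constraint. Compared with the earlier studies:

1. The entire region is obtained, for any number of users with any numbers of antennas and without symmetry assumptions.
2. The absence of gain in [9] does not persist. With $m$ receive antennas the gain factor can approach $m$. For the scalar MAC with transmit-power constraints it is at most two [10].
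3. The angles between the channel vectors, which drive the iteration in [1], disappear from the answer. Only linear dependence matters.

The coding scheme belongs to the Schalkwijk–Kailath family [11]. Its description as a stabilizing controller, and the reflection of unstable poles in the unit circle, come from the control approach of Elia [12]. The new element is an arrangement of nested layers whose received spectrum does not depend on the channel.

Section 2 gives the model, Section 3 the scheme and the algorithm, and Section 4 the capacity region. Section 5 treats the feedback gain, practical limits and complexity.

Throughout, $\dagger$ denotes conjugate transpose, $|\mathbf A|$ is the determinant of a matrix $\mathbf A$, and $R(A)=\sum_{k\in A}R_k$ for a set $A$ of users. Logarithms are natural.

## 2 MAC with feedback in a CR network and its weighted sum-rate

The BS has $m$ antennas, and SU $k\in\{1,\dots,K\}$ has a nonzero channel matrix $\mathbf H_k$ with $m$ rows. At time $\tau$,

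$$\mathbf y_\tau=\mathbf s_\tau+\mathbf z_\tau,\qquad \mathbf s_\tau=\sum_{k=1}^K\mathbf H_k\mathbf x_{k,\tau},\tag{1}$$

where the $\mathbf z_\tau$ are i.i.d. $\mathcal{CN}(0,\mathbf C_0)$ with $\mathbf C_0$ positive definite. The messages $W_k$ are independent and uniform. The input $\mathbf x_{k,\tau}$ is a function of $W_k$ and the earlier outputs. For a code of length $n$, let

$$\bar{\mathbf Q}=\frac1n\sum_{\tau=0}^{n-1}E[\mathbf s_\tau\mathbf s_\tau^\dagger].$$

Fix $\rho>0$ and a unitarily invariant norm. The interference constraint is

$$\|\mathbf C_0^{-1/2}\bar{\mathbf Q}\,\mathbf C_0^{-1/2}\|\le\rho.\tag{2}$$

For the trace norm and $\mathbf C_0=\sigma^2\mathbf I$, this is the constraint $\operatorname{Tr}\bar{\mathbf Q}\le P_t$ of [1], with $\rho=P_t/\sigma^2$. White noise describes a BS that has removed the PUs' signals. For the spectral norm, (2) limits the interference-to-noise ratio behind every receive beamformer.

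The capacity region $\mathcal C(\rho)$ is the closure of the set of rate vectors achievable under (2) with vanishing average error probability. It is convex by time sharing, and it is closed under lowering rates. After whitening, we take $\mathbf C_0=\mathbf I$ except in Proposition 5.4.

Let $V_A$ be the span of the columns of $\{\mathbf H_k\}_{k\in A}$, and put

$$r(A)=\dim V_A,\qquad M=r(\{1,\dots,K\}).$$

For $\mathbf p\in\mathbb R_+^M$, let $\nu(\mathbf p)$ be the norm of the $m\times m$ matrix $\operatorname{diag}(\mathbf p,0,\dots,0)$.

Given nonnegative weights, not all zero, number the users so that $w_1\ge\dots\ge w_K$. Put $\eta_k=w_k-w_{k+1}$, with $w_{K+1}=0$. The maximum weighted sum-rate is

$$f_{\rm fb}=\max_{\mathbf R\in\mathcal C(\rho)}\sum_k w_kR_k.$$

## 3 Algorithm WFB

The algorithm for the weighted sum-rate with feedback, called WFB, selects a set of transmit antennas and assigns a received power to each. The coding scheme that it uses is described first.

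### 3.1 Layered linear feedback scheme (LLFS)

Let $\mathbf b_1,\dots,\mathbf b_d$ be linearly independent columns of the channel matrices. Each defines a *stream*, sent on the corresponding antenna by the user who owns it. All other antennas are silent. Write the QR decomposition

$$\mathbf B=[\mathbf b_1,\dots,\mathbf b_d]=\mathbf U\mathbf T,$$

where $\mathbf U^\dagger\mathbf U=\mathbf I$ and $\mathbf T$ is upper triangular. Let $\mathbf T_\ell$ be the leading $\ell\times\ell$ block of $\mathbf T$. If $\mathbf x_\tau\in\mathbb C^d$ collects the stream inputs, then

$$\tilde{\mathbf y}_\tau=\mathbf U^\dagger\mathbf y_\tau=\mathbf T\mathbf x_\tau+\tilde{\mathbf z}_\tau,\qquad \tilde{\mathbf z}_\tau\sim\mathcal{CN}(0,\mathbf I).$$

Let $p_1>\dots>p_d>p_{d+1}=0$. Choose complex numbers $a_1,\dots,a_d$ with distinct arguments and

$$|a_\ell|^2=\frac{1+p_\ell}{1+p_{\ell+1}}>1.\tag{3}$$

For $i\le\ell\le d$, define $c_{\ell i}$ by the partial fraction expansion

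$$\prod_{\ell=i}^d\frac{\zeta-1/\bar a_\ell}{\zeta-a_\ell}=1+\sum_{\ell=i}^d\frac{c_{\ell i}}{\zeta-a_\ell}.\tag{4}$$

**Scheme LLFS:**

(1) Layer $\ell\in\{1,\dots,d\}$ has a state $\boldsymbol\xi^{(\ell)}_\tau\in\mathbb C^\ell$, whose $j$th entry is kept by the owner of stream $j$. Fix $0<\gamma_\ell<\log|a_\ell|^2$ and put $L_\ell=\lceil e^{n\gamma_\ell/2}\rceil$. Each entry of $\boldsymbol\xi_0^{(\ell)}$ encodes a separate submessage as a point of an $L_\ell\times L_\ell$ grid of spacing $1/L_\ell$ in the unit square.

(2) Stream $j$ transmits $x_{j,\tau}=\sum_{\ell\ge j}\xi^{(\ell)}_{j,\tau}$.

(3) After feedback, the states are updated by

$$\boldsymbol\xi^{(\ell)}_{\tau+1}=a_\ell\boldsymbol\xi^{(\ell)}_\tau-\mathbf T_\ell^{-1}\big(c_{\ell1}\tilde y_{1,\tau},\dots,c_{\ell\ell}\tilde y_{\ell,\tau}\big)^T.\tag{5}$$

(4) By (5), $\boldsymbol\xi_0^{(\ell)}-a_\ell^{-n}\boldsymbol\xi_n^{(\ell)}$ is a linear function of the outputs. The BS computes it and rounds each entry to the grid.

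Step (3) is decentralized: updating an entry requires only that entry and the fed-back output.

**Proposition 3.1.** *The LLFS has vanishing error probability, and stream $j$ can carry any rate below $\log(1+p_j)$. Moreover,*

$$\bar{\mathbf Q}\to\mathbf U\operatorname{diag}(p_1,\dots,p_d)\mathbf U^\dagger.$$

*The average transmit power of stream $j$ has a limit of at most $p_j[(\mathbf B^\dagger\mathbf B)^{-1}]_{jj}$.*

*Proof of Proposition 3.1.* Put $\boldsymbol\theta^{(\ell)}_\tau=\mathbf T_\ell\boldsymbol\xi^{(\ell)}_\tau$. Since $\mathbf T$ is upper triangular,

$$(\mathbf T\mathbf x_\tau)_i=\sum_{\ell\ge i}\theta^{(\ell)}_{i,\tau}.$$

Since the scalar $a_\ell$ commutes with $\mathbf T_\ell$, the update (5) becomes

$$\theta^{(\ell)}_{i,\tau+1}=a_\ell\theta^{(\ell)}_{i,\tau}-c_{\ell i}\tilde y_{i,\tau}.$$

The system therefore splits into $d$ separate loops, none of which involves $\mathbf T$.

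Fix $i$. Let $\mathbf v_\tau=(\theta^{(\ell)}_{i,\tau})_{\ell\ge i}$, $\mathbf c=(c_{\ell i})_{\ell\ge i}$ and $\mathbf D=\operatorname{diag}(a_i,\dots,a_d)$, and let $\mathbf 1$ be the all-ones vector. Then

$$\mathbf v_{\tau+1}=(\mathbf D-\mathbf c\mathbf 1^T)\mathbf v_\tau-\mathbf c\tilde z_{i,\tau},\qquad \tilde y_{i,\tau}=\mathbf 1^T\mathbf v_\tau+\tilde z_{i,\tau}.\tag{6}$$

By the matrix determinant lemma and (4),

$$|\zeta\mathbf I-\mathbf D+\mathbf c\mathbf 1^T|=\prod_{\ell\ge i}(\zeta-1/\bar a_\ell).$$

All roots lie inside the unit circle, so (6) is stable. The contribution of the message points decays geometrically, and the second moments of all states are bounded uniformly in $\tau$ and $n$.

By the Sherman–Morrison formula and (4), the transfer function from $\tilde z_i$ to $\tilde y_i$ is

$$\frac1{1+\mathbf 1^T(\zeta\mathbf I-\mathbf D)^{-1}\mathbf c}=\prod_{\ell\ge i}\frac{\zeta-a_\ell}{\zeta-1/\bar a_\ell}.$$

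On the unit circle, $|\zeta-a|=|a|\,|\zeta-1/\bar a|$. Hence the squared modulus of this function is the constant $\prod_{\ell\ge i}|a_\ell|^2=1+p_i$. By Parseval's identity, $E|\tilde y_{i,\tau}|^2\to1+p_i$. As $\mathbf v_\tau$ is independent of $\tilde z_{i,\tau}$, it follows that $E|(\mathbf T\mathbf x_\tau)_i|^2\to p_i$.

Different loops are driven by independent zero-mean noises. Consequently,

$$E[\mathbf T\mathbf x_\tau\mathbf x_\tau^\dagger\mathbf T^\dagger]\to\operatorname{diag}(p_1,\dots,p_d),$$

which gives the limit of $\bar{\mathbf Q}$. The power of stream $j$ tends to

$$\sum_{i\ge j}p_i|(\mathbf T^{-1})_{ji}|^2\le p_j[(\mathbf T^\dagger\mathbf T)^{-1}]_{jj}=p_j[(\mathbf B^\dagger\mathbf B)^{-1}]_{jj}.$$

A submessage is decoded wrongly only if $|a_\ell^{-n}\xi^{(\ell)}_{j,n}|\ge1/(2L_\ell)$. By Chebyshev's inequality, this event has probability $O(L_\ell^2|a_\ell|^{-2n})$, which tends to zero. Stream $j$ carries rate $\sum_{\ell\ge j}\gamma_\ell$, and by (3) this can approach $\log(1+p_j)$. ∎

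**Remark 3.1.** In the QR receiver of [1, Eq. (8)], the off-diagonal entries of the triangular factor appear as interference. Here they affect only the transmit powers. The schemes of [3,5] modulate the users differently so that their signals add coherently. In the LLFS, all users of a layer share one factor $a_\ell$, and this is what removes the channel from (6).

### 3.2 Algorithm WFB and its implementation

For the trace norm, the algorithm is as follows.

**Algorithm WFB:**

(1) Scan the columns of $\mathbf H_1,\dots,\mathbf H_K$ in this order. Keep each column that is independent of those already kept. This gives $\mathbf b_1,\dots,\mathbf b_M$.

(2) Let $\omega_j$ be the weight of the owner of $\mathbf b_j$. Put $p_j=(\mu\omega_j-1)^+$, with $\mu$ chosen so that $\sum_jp_j=\rho$.

(3) Drop the streams with $p_j=0$. Run the LLFS with powers $(1-j\varepsilon)p_j$, where $0<\varepsilon<1/M$.

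The perturbation in step (3) makes the powers strictly decreasing and leaves slack in (2). Its rate loss vanishes as $\varepsilon\to0$.

## 4 Optimality of Algorithm WFB and the capacity region

Two definitions and two lemmas lead to the main theorem.

**Definition 4.1** (Rank polytope). For $p_1\ge\dots\ge p_M\ge0$, let

$$\mathcal P(\mathbf p)=\Big\{\mathbf R\ge0:\ R(A)\le\sum_{i=1}^{r(A)}\log(1+p_i)\ \text{ for all }A\subseteq\{1,\dots,K\}\Big\}.$$

**Definition 4.2** (Rate profile). For $\mathbf R\ge0$, let $\phi$ be the least concave function on $[0,M]$ with $\phi(r(A))\ge R(A)$ for all $A$. Put

$$\lambda_i(\mathbf R)=\phi(i)-\phi(i-1),\qquad q_i(\mathbf R)=e^{\lambda_i(\mathbf R)}-1,\qquad i=1,\dots,M.$$

This envelope is the one underlying principal partitions of polymatroids; see [13].

**Lemma 1.** *Every $\mathbf R\in\mathcal C(\rho)$ lies in $\mathcal P(\mathbf p)$ for some nonincreasing $\mathbf p\ge0$ with $\nu(\mathbf p)\le\rho$.*

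*Proof.* See Appendix 1. ∎

**Lemma 2.** *The vector $\mathbf q=\mathbf q(\mathbf R)$ is nonnegative and nonincreasing, and $\mathbf R\in\mathcal P(\mathbf q)$. If $\mathbf R\in\mathcal P(\mathbf p)$, then $\nu(\mathbf q)\le\nu(\mathbf p)$.*

*Proof.* See Appendix 2. ∎

**Theorem 4.1.** *With noiseless feedback and (2) as the only constraint,*

$$\mathcal C(\rho)=\bigcup_{\mathbf p:\ \nu(\mathbf p)\le\rho}\mathcal P(\mathbf p)=\{\mathbf R\ge0:\ \nu(\mathbf q(\mathbf R))\le\rho\}.$$

*For the trace norm, the region is*

$$\sum_{i=1}^M e^{\lambda_i(\mathbf R)}\le M+\rho.\tag{7}$$

*In that case Algorithm WFB is optimal as $\varepsilon\to0$, and*

$$f_{\rm fb}=\sum_{j=1}^M\omega_j\log\big(1+(\mu\omega_j-1)^+\big).\tag{8}$$

*Proof.* Lemma 2 gives the second equality. Lemma 1 shows that $\mathcal C(\rho)$ is contained in the union.

For the reverse inclusion, fix a nonincreasing $\mathbf p\ge0$ with $\nu(\mathbf p)\le\rho$, and fix any nonnegative weights. Order the users by weight and select streams as in step (1) of WFB. The first $k$ users then own exactly the first $r_k=r(\{1,\dots,k\})$ streams.

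Apply step (3) with this $\mathbf p$. The limiting received covariance has norm at most $(1-\varepsilon)\rho$, so (2) holds for large $n$. Letting $\varepsilon\to0$ in Proposition 3.1 shows that $\mathcal C(\rho)$ contains the vector

$$R_k^*=\sum_{i=r_{k-1}+1}^{r_k}\log(1+p_i),\qquad r_0=0.$$

For every $\mathbf R\in\mathcal P(\mathbf p)$, summation by parts, as in the greedy argument of [14], gives

$$\sum_kw_kR_k=\sum_k\eta_kR(\{1,\dots,k\})\le\sum_k\eta_k\sum_{i\le r_k}\log(1+p_i)=\sum_kw_kR_k^*.\tag{9}$$

The set $\mathcal C(\rho)$ is closed, convex and closed under lowering rates. Any nonnegative vector outside it is therefore strictly separated from it by nonnegative weights. By (9), no point of $\mathcal P(\mathbf p)$ can be separated in this way. Hence $\mathcal P(\mathbf p)\subseteq\mathcal C(\rho)$.

The right side of (9) equals $\sum_j\omega_j\log(1+p_j)$. Its maximum under $\sum_jp_j\le\rho$ is the water-filling solution of step (2), which is nonincreasing. This proves (8). ∎

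**Remark 4.1.** The theorem has the following special cases and consequences.

- For the trace norm, the sum capacity is $M\log(1+\rho/M)$. This is also the capacity of a single user who controls all the antennas, so feedback attains full cooperation.
- For two nonparallel single-antenna users, (7) reads $e^{R_1}+e^{R_2}\le2+\rho$. This is the region of two orthogonal users, however small the angle between the channels.
- For the spectral norm, the region is $R(A)\le r(A)\log(1+\rho)$ for all $A$.
- The least interference needed for a rate vector is $\nu(\mathbf q(\mathbf R))$. The same spectrum $\mathbf q(\mathbf R)$ gives this value for every unitarily invariant norm.

## 5 Feedback gain, practical limits and complexity analysis

This section uses the trace norm. In Propositions 5.1 and 5.2, each user has one antenna, with channel column $\mathbf h_k$ and direction $\mathbf u_k=\mathbf h_k/\|\mathbf h_k\|_2$.

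With white noise and inactive individual power limits, the optimum computed in [1] is

$$f_0=\max_{S_j\ge0,\ \sum_jS_j\le\rho}\ \sum_k\eta_k\log\Big|\mathbf I+\sum_{j\le k}S_j\mathbf u_j\mathbf u_j^\dagger\Big|,$$

where $S_j$ now denotes received power.

**Proposition 5.1.**

*(a) $f_0\le f_{\rm fb}\le Mf_0$, and the factor $M$ cannot be reduced.*

*(b) $f_{\rm fb}=f_0$ for all weights if and only if every two channel vectors are parallel or orthogonal.*

*(c) For $K=m$ i.i.d. Rayleigh users with unit weights, $E[f_{\rm fb}-f_0]\le m-1$, and this mean tends to $m-1$ nats as $\rho\to\infty$.*

*Proof.* (a) Feedback may be ignored, so $f_0\le f_{\rm fb}$. Serving user 1 alone gives $f_0\ge w_1\log(1+\rho)$, while $f_{\rm fb}\le w_1M\log(1+\rho/M)$. For sharpness, take unit weights and let $M$ independent directions approach a common one. Then $f_0\to\log(1+\rho)$, while $f_{\rm fb}=M\log(1+\rho/M)$. The ratio of these values tends to $M$ as $\rho\to\infty$.

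(b) If the condition holds, the directions selected by WFB are orthonormal, and independent inputs attain (8). Conversely, give weight one to two nonparallel users and weight zero to the rest. By the arithmetic–geometric mean inequality, $f_0=2\log(1+\rho/2)$ requires $S_1\mathbf u_1\mathbf u_1^\dagger+S_2\mathbf u_2\mathbf u_2^\dagger$ to be $\rho/2$ times the projector onto their span. This forces $\mathbf u_1\perp\mathbf u_2$.

(c) Let $\boldsymbol\Gamma$ be the Gram matrix of the $\mathbf u_k$, and put $p=\rho/m$. Equal powers and concavity of the log-determinant give

$$f_0\ge\log|\mathbf I+p\boldsymbol\Gamma|\ge m\log(1+p)+\tfrac p{1+p}\log|\boldsymbol\Gamma|.$$

On the other hand,

$$f_0=\log|\boldsymbol\Gamma|+\max\log|\boldsymbol\Gamma^{-1}+\operatorname{diag}(S_j)|\le\log|\boldsymbol\Gamma|+m\log\frac{\rho+\operatorname{Tr}\boldsymbol\Gamma^{-1}}m.$$

Thus the gain lies in $[0,-\log|\boldsymbol\Gamma|]$ and tends to the upper endpoint. By Gram–Schmidt, $|\boldsymbol\Gamma|$ is a product of $\mathrm{Beta}(m-j,j)$ variables, $j=1,\dots,m-1$. Hence

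$$E[-\log|\boldsymbol\Gamma|]=\sum_{j=1}^{m-1}\sum_{i=m-j}^{m-1}\frac1i=m-1.$$

Dominated convergence completes the proof. ∎

The gain costs transmit power. Let $\delta_k$ be the smallest positive distance from $\mathbf h_k$ to the span of a subset, possibly empty, of the other channel vectors.

**Proposition 5.2.** *Add the individual limits $\frac1n\sum_\tau E|x_{k,\tau}|^2\le P_k$.*

*(a) If $P_k\ge\rho/\delta_k^2$ for all $k$, the region is still (7).*

*(b) If the channel vectors are linearly independent, the sum capacity equals $M\log(1+\rho/M)$ if and only if $P_k\ge\rho/(M\delta_k^2)$ for all $k$.*

*Proof.* The entry $[(\mathbf B^\dagger\mathbf B)^{-1}]_{jj}$ is the inverse squared distance from $\mathbf b_j$ to the span of the other streams. By Proposition 3.1, the owner $k$ of stream $j$ has limiting power below $p_j/\delta_k^2$ in every scheme used for Theorem 4.1. Time sharing preserves the limits. Taking $p_j\le\rho$ proves (a), and taking $p_j=\rho/M$ proves sufficiency in (b).

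For necessity, consider codes approaching the stated sum-rate. By (11) in Appendix 1 and the arithmetic–geometric mean inequality, $\bar{\mathbf Q}$ tends to $\rho/M$ times the projector onto the range of $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$. The average input second-moment matrix then tends to $(\rho/M)(\mathbf H^\dagger\mathbf H)^{-1}$. Its $k$th diagonal entry is $\rho/(M\delta_k^2)$. ∎

Table 1 illustrates both propositions for two unit-gain users at angle $\alpha$, with unit weights and $\rho=10$. Here $f_0=\log(11+25\sin^2\alpha)$, attained with transmit power 5 per user, and $f_{\rm fb}=\log36$.

**Table 1 Sum-rates (unit: bits) and transmit power**

| $\alpha$ | Without feedback | With feedback | Power per user with feedback |
|---|---|---|---|
| 90° | 5.17 | 5.17 | 5 |
| 60° | 4.89 | 5.17 | 6.7 |
| 30° | 4.11 | 5.17 | 20 |
| 10° | 3.56 | 5.17 | 166 |

Unlike the transmit power, the amount of feedback need not grow as the channels become nearly dependent.

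**Proposition 5.3.** *Suppose that the BS and the SUs share a random dither. Let $\Delta>0$ and $N=1+\Delta^2/6$. Then $\mathcal C(\rho/N)$ is achievable under (2) with quantized feedback whose average entropy, given the dither, is at most $M\log\big(\pi e(N+\rho/M)/\Delta^2\big)$ per channel use.*

*Proof.* Quantize each real coordinate of $\tilde{\mathbf y}_\tau$ with step $\Delta$ and fresh subtractive dither. By [15], the error is uniform on the cell and independent of the input. Also by [15], the entropy of the index given the dither equals the differential entropy of the reconstruction minus the logarithm of the cell volume.

Run the LLFS on the reconstruction. Its noise is i.i.d. with variance $N$ per coordinate. The proof of Proposition 3.1 used only independence and second moments, so it applies with the received covariance multiplied by $N$. The achievability argument of Theorem 4.1 then gives $\mathcal C(\rho/N)$.

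With $d$ streams, the reconstruction has average energy at most $dN+\rho$. The Gaussian entropy bound limits the average index entropy to $d\log(\pi e(N+\rho/d)/\Delta^2)$. This increases with $d$, because $\pi eN/\Delta^2>1$. ∎

If the PUs' signals remain in the noise and the threshold is not whitened, the following bounds hold.

**Proposition 5.4.** *Replace (2) by $\operatorname{Tr}\bar{\mathbf Q}\le P_t$, and let $\mathbf C_0$ have extreme eigenvalues $c_{\min}$ and $c_{\max}$. The capacity region lies between $\mathcal C(P_t/c_{\max})$ and $\mathcal C(P_t/c_{\min})$. If $M=m$, the sum capacity $C_\Sigma$ satisfies*

$$0\le C_\Sigma-m\log\Big(1+\frac{P_t}{\operatorname{Tr}\mathbf C_0}\Big)\le m\log\frac{\operatorname{Tr}\mathbf C_0/m}{|\mathbf C_0|^{1/m}}.$$

*Proof.* The first claim follows from

$$\operatorname{Tr}\bar{\mathbf Q}/c_{\max}\le\operatorname{Tr}(\mathbf C_0^{-1}\bar{\mathbf Q})\le\operatorname{Tr}\bar{\mathbf Q}/c_{\min}.$$

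For the lower bound on $C_\Sigma$, use Theorem 4.1 with the spectral norm and $\rho=P_t/\operatorname{Tr}\mathbf C_0$. Then $\bar{\mathbf Q}\preceq\rho\mathbf C_0$, so the trace limit holds. For the upper bound, combine (11) with $|\mathbf C_0+\bar{\mathbf Q}|\le((\operatorname{Tr}\mathbf C_0+P_t)/m)^m$. ∎

Algorithm WFB has no outer iteration. With $J$ transmit antennas in total, it needs $O(K\log K)$ operations for sorting, $O(m^2J)$ for selection and QR decomposition, and one water-filling over $M$ values.

## 6 Conclusion

With noiseless feedback, white noise and a received-power constraint alone, the capacity region of the multi-antenna cognitive MAC is determined by the rank function of its channels. Layered linear coding and time sharing attain the whole region, and the weighted sum-rate problem reduces to conventional weighted water-filling.

The exact region is not determined here for arbitrary individual power limits, or for colored noise with an unwhitened threshold. The question in [1] about fast water-filling for multi-antenna users concerns the channel without feedback, and is not settled by these results.

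## Appendix 1

### Proof of Lemma 1

Consider codes satisfying (2) with vanishing error probability. Fix a set $A$ of users. Fano's inequality and the chain rule give

$$nR(A)-o(n)\le I(W_A;\mathbf y_0^{n-1}\mid W_{A^c})=\sum_\tau\big[h(\mathbf y_\tau\mid\mathbf y_0^{\tau-1},W_{A^c})-h(\mathbf z_\tau)\big].\tag{10}$$

Let the columns of $\mathbf E$ and $\mathbf F$ be orthonormal bases of $V_A$ and its orthogonal complement. The users in $A$ contribute nothing to $\mathbf F^\dagger\mathbf y_\tau$. The inputs of the other users are determined by the conditioning in (10). Therefore

$$h(\mathbf y_\tau\mid\mathbf y_0^{\tau-1},W_{A^c})\le h(\mathbf E^\dagger\mathbf y_\tau)+h(\mathbf F^\dagger\mathbf z_\tau).$$

Since $\mathbf z_\tau$ is independent of $\mathbf s_\tau$, the second-moment matrix of $\mathbf E^\dagger\mathbf y_\tau$ is $\mathbf I+\mathbf E^\dagger E[\mathbf s_\tau\mathbf s_\tau^\dagger]\mathbf E$. The Gaussian entropy bound and concavity of the log-determinant yield

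$$R(A)-o(1)\le\log|\mathbf I+\mathbf E^\dagger\bar{\mathbf Q}\mathbf E|.\tag{11}$$

Let $p_1^{(n)}\ge p_2^{(n)}\ge\cdots$ be the eigenvalues of $\bar{\mathbf Q}$. At most $M$ of them are nonzero, and $\nu(\mathbf p^{(n)})\le\rho$. By Cauchy interlacing, the right side of (11) is at most $\sum_{i\le r(A)}\log(1+p_i^{(n)})$.

The vector $\mathbf p^{(n)}$ does not depend on $A$. Passing to a convergent subsequence gives $\mathbf R\in\mathcal P(\mathbf p)$ with $\nu(\mathbf p)\le\rho$. The same compactness shows that the union of these polytopes is closed, so it contains $\mathcal C(\rho)$. ∎

## Appendix 2

### Proof of Lemma 2

The graph of $\phi$ is the upper boundary of the convex hull of the points $(r(A),R(A))$. It starts at $(0,0)$, because every $\mathbf H_k$ is nonzero, and it attains its maximum at $M$. Hence $\lambda_1\ge\dots\ge\lambda_M\ge0$. Also,

$$\sum_{i\le r(A)}\log(1+q_i)=\phi(r(A))\ge R(A),$$

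so $\mathbf R\in\mathcal P(\mathbf q)$.

Now let $\mathbf R\in\mathcal P(\mathbf p)$. The linear interpolation of $j\mapsto\sum_{i\le j}\log(1+p_i)$ is concave and lies above all the points $(r(A),R(A))$. It therefore lies above $\phi$:

$$\sum_{i\le j}\lambda_i\le\sum_{i\le j}\log(1+p_i),\qquad j=1,\dots,M.$$

For nonincreasing sequences, such partial-sum inequalities are preserved when an increasing convex function is applied to every term [16, Ch. II]. Applying $x\mapsto e^x-1$ gives $\sum_{i\le j}q_i\le\sum_{i\le j}p_i$ for all $j$. By Ky Fan's dominance theorem [16, Ch. IV], these inequalities imply $\nu(\mathbf q)\le\nu(\mathbf p)$ for every unitarily invariant norm. ∎
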